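# The possible laws of risk and complexity in non-degenerate scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex scenario programs in $d$ variables, with i.i.d. constraints and a solution that is unique after convex tie-breaking. Under non-degeneracy, Campi and Garatti encoded the joint law of the violation probability (risk) and the number of support constraints (complexity) in $d+1$ distributions, and derived their wait-and-judge bounds from necessary conditions on these distributions. We determine exactly which distributions occur. Scan $N$ uniform points of $[0,1]$ from left to right and stop, without looking ahead, no later than at the $d$-th point. For every non-degenerate problem, one such rule reproduces the law of risk and complexity at each $N$, as the stopping position and the number of points met. Conversely, every such rule is realized exactly by a strictly feasible convex problem in $d$ variables with a unique minimizer. This gives the exact worst-case confidence of every two-sided wait-and-judge certificate in each dimension. For upper certificates, we prove that the same value holds without non-degeneracy. The classification extends to non-degenerate problems over arbitrary sets.

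**Keywords** Scenario approach · Wait-and-judge · Support constraints · Stopping rules · Set-pair inequalities

**Mathematics Subject Classification** 90C15 · 90C25 · 60G40 · 05D05

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, be convex, and let $\mathcal X_\delta\subseteq\mathbb R^d$ be convex sets indexed by a random parameter $\delta$ with unknown law $\mathbb P$. From independent observations $\delta^{(1)},\dots,\delta^{(N)}$, called scenarios, one forms the program

$$\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to: } x\in\mathcal X_{\delta^{(i)}},\quad i=1,\dots,N.\tag{1}$$

Enclosing observed points in a ball of least radius is an example, and so is minimizing the worst observed loss of a portfolio. The study of (1) goes back to Calafiore and Campi [5].

Ties are resolved by minimizing further convex functions $t_1,t_2,\dots$ in turn. We write $x\prec y$ if $(c^Tx,t_1(x),\dots)$ is lexicographically smaller than $(c^Ty,t_1(y),\dots)$. The solution $x_N^*$ is the feasible point that precedes all other feasible points. A *problem* consists of $c$, $\mathcal X$, $\{\mathcal X_\delta\}$, $\mathbb P$ and the tie-break functions. As in [7], measurability is assumed throughout.

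### 1.1 The compatibility issue

**Definition 1** (*Violation*) The violation, or risk, of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$.

**Definition 2** (*Support constraints and complexity*) A constraint is of support if deleting it changes the solution. The complexity $s_N^*$ is the least size of a subsample with solution $x_N^*$.

One always has $s_N^*\le d$. A problem is non-degenerate if, almost surely, the support constraints alone give the solution. In that case $s_N^*$ is their number.

The user sees $s_N^*$ and wants to know $V(x_N^*)$. Campi and Garatti [7] studied this pair through the finite measures on $[0,1]$ with distribution functions

$$F_k(v)=\mathbb P^k\{s_k^*=k,\ V(x_k^*)\le v\},\qquad k=0,\dots,d,\tag{2}$$

which they call the *backbone* of the problem. We identify measures with their distribution functions, put $F_k=0$ for $k>d$, and let $0^0=1$. Under non-degeneracy, for every $N$ and every Borel set $E$,

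$$\mathbb P^N\{s_N^*=k,\ V(x_N^*)\in E\}=\binom Nk\int_E(1-v)^{N-k}\,\mathrm dF_k(v).\tag{3}$$

Consequently,

$$\sum_{k=0}^m\binom mk\int_{[0,1]}(1-v)^{m-k}\,\mathrm dF_k(v)=1,\qquad m=0,1,\dots\tag{4}$$

Every distribution-free statement on the law of risk and complexity is thus a statement about the set of backbones compatible with convex problems. That set is not identified in [7]. It is replaced there by the set of all solutions of (4).

The moment method later produced two-sided bounds [12], bounds without non-degeneracy [13], and bounds for sample compression [8]; see also [2,14]. The sharpest upper bound known to us is due to Calafiore [3]. Let $U_{(1)}<\dots<U_{(N)}$ be uniform order statistics on $[0,1]$. For nondecreasing $\epsilon(\cdot)$, with degeneracy allowed and the dimension unrestricted, he shows that the worst probability of $V(x_N^*)>\epsilon(s_N^*)$ is $\Pr\{\exists k:U_{(k+1)}>\epsilon(k)\}$. The extension [4] treats nested tests. These results concern upper tails and do not describe the attainable laws. Moreover, the extremal programs of [3] use $2k+2$ variables for complexities up to $k$, and sharpness in $d$ variables is left open there for $d/2-1<k\le d-2$.

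### 1.2 The stopping perspective of this paper

We identify the set of backbones. For $v\in[0,1]$, define

$$Q_k(v)=v^k-\sum_{j=0}^k\binom kj\int_{[0,v]}(v-u)^{k-j}\,\mathrm dF_j(u).\tag{5}$$

By Fubini's theorem,

$$Q_0=1-F_0,\qquad Q_k(v)=k\int_0^vQ_{k-1}(t)\,\mathrm dt-F_k(v)\quad(k\ge1).\tag{6}$$

Equations (4) say that $Q_k(1)=0$ for all $k$. We show that optimization also forces $Q_k\ge0$ on the whole interval. Apart from the evident requirement that $F_0$ be a point mass, there is no further restriction, even for very regular convex problems in exactly $d$ variables.

These conditions describe the stopping rules for a left-to-right scan of uniform points. Hence the geometry of a non-degenerate problem affects the law of risk and complexity only through a one-dimensional stopping rule, and every such rule comes from some geometry. The dimension has one role: it forces a stop at the $d$-th point.

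### 1.3 Structure of the paper

Section 2 illustrates the result, which is stated in Sect. 3. Section 4 gives exact certificates, also for degenerate problems, and Sect. 5 contains the proofs. Problems over generic sets are treated in Sects. 6 and 7, and Sect. 8 discusses the scope of the results.

## 2 A preview example

Consider the following problem from [7, Appendix 3]. Minimize $x_1+x_2$ over $x\ge0$, where each scenario picks one of the two coordinates with equal probability and bounds it below by an independent uniform number in $[0,1]$.

With no scenario the violation is $1$, so $F_0$ is the unit mass at $1$. With one scenario it is uniform on $[1/2,1]$, and this law is $F_1$. Two scenarios are both of support when they pick different coordinates, and the violation is then the mean of two independent uniform numbers. Thus $F_2$ has density $2\min\{v,1-v\}$.[^1]

Now scan uniform points of $[0,1]$ as follows. Move to the first point, at $u$ say. Then go on to $(1+u)/2$, but stop earlier if a second point is met. With one point in all, the stopping position is uniform on $[1/2,1]$. With two points $u<v$, the scan stops at $v$ when $u>2v-1$, which gives the density $2\min\{v,1-v\}$ again. By Sect. 5.1.3, the agreement then holds for every $N$.

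We add three remarks.

(i) Here $Q_1(v)=\min\{v,1-v\}$, and (6) gives $Q_2\equiv0$.

(ii) Replace $(1+u)/2$ by $\max\{u,p\}$. For $N\ge2$, the scan now ends with a count of one with probability $(1-p)^N+Np(1-p)^{N-1}$, and it then stops at or beyond $p$. This reproduces the counterexample of [7, Appendix 1].

(iii) Equations (4) have solutions that belong to no non-degenerate problem. Take $d=3$, let $F_0$ and $F_1$ be unit masses at $1$ and $1/2$, let $F_2=0$, and give $F_3$ the density $3\min\{v,1-v\}^2$. By (6),
$$Q_1(v)=v-\mathbf 1_{\{v\ge1/2\}},\qquad Q_2(v)=\min\{v,1-v\}^2,\qquad Q_k\equiv0\quad(k\ge3).$$
All of (4) holds, but $Q_1(1/2)<0$. A related separation between optimization and abstract decision rules appears in [3, Proposition 2].

[^1]: The accepted manuscript of [7] prints $F_2(v)=v^2/2$. This appears to be a slip, since it fails (4) at $m=3$.

## 3 Main result

We use the two assumptions of [7].

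**Assumption 1** (*Existence and uniqueness*) Every finite list of scenarios, including the empty one, has exactly one solution after tie-breaking.

**Assumption 2** (*Non-degeneracy*) For every sample size, almost surely, the support constraints have the same solution as the whole sample.

Put $U_{(0)}=0$ and $U_{(N+1)}=1$.

**Definition 3** (*Stopping rule*) A stopping rule of depth $d$ consists of a number $\theta_0\in[0,1]$ and measurable *deadlines*
$$\theta_k(u_1,\dots,u_k)\in[u_k,1],\quad k=1,\dots,d,\qquad\text{with }\theta_d(u_1,\dots,u_d)=u_d.$$
Its count and its position on $N$ uniform points are
$$K_N=\min\{k:U_{(k+1)}\ge\theta_k(U_{(1)},\dots,U_{(k)})\},\qquad\tau_N=\theta_{K_N}(U_{(1)},\dots,U_{(K_N)}).$$
The rule is *simple* if each $\theta_k$ is a nondecreasing, lower semicontinuous function of $u_k$ alone.

In words, each point met sets a new deadline, and the scan ends at the first deadline reached.

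**Definition 4** (*Regular problem*) A problem in $\mathbb R^d$ is regular if it satisfies Assumption 2 and the following conditions:

- $\delta$ is uniform on $[0,1]^d$ and $\mathcal X$ is compact;
- $\mathcal X_\delta$ is cut out of $\mathcal X$ by $d$ inequalities that are convex in $x\in\mathcal X$ and $C^\infty$ in $(x,\delta)$;
- all the sets $\mathcal X_\delta$ contain a common open ball;
- every list of scenarios gives a unique minimizer of $c^Tx$, with no tie-breaking.

**Theorem 1** *For finite measures $F_0,\dots,F_d$ on $[0,1]$, the following are equivalent.*

*(a) They form the backbone of a convex problem in $\mathbb R^d$ that satisfies Assumptions 1 and 2.*

*(b) $F_0$ is a unit point mass, $Q_k\ge0$ on $[0,1]$ and $Q_k(1)=0$ for every $k<d$, and $Q_d\equiv0$.*

*(c) There is a stopping rule of depth $d$ such that, for all $N$, $k$ and $E$, $\Pr\{K_N=k,\tau_N\in E\}$ equals the right-hand side of (3).*

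*When these hold, the rule can be chosen simple, and the problem can be chosen regular, with $c$ and $\mathcal X$ depending only on $d$.*

*Proof* See Sect. 5.1. □

By (3), a problem and a rule that correspond in this way satisfy

$$(s_N^*,V(x_N^*))\ \overset{\text{law}}{=}\ (K_N,\tau_N)\qquad\text{for each }N.\tag{7}$$

## 4 Consequences and use of Theorem 1

A certificate asserts that the violation lies in an interval that depends on the observed complexity. Write $k^+=\min\{k+1,d\}$.

**Theorem 2** *Let $N\ge d$, and let $\underline\epsilon\le\overline\epsilon$ be real functions on $\{0,\dots,d\}$. Over the convex problems in $\mathbb R^d$ that satisfy Assumptions 1 and 2,*

$$\sup\mathbb P^N\big\{V(x_N^*)\notin[\underline\epsilon(s_N^*),\overline\epsilon(s_N^*)]\big\}=\Pr\big\{\exists k\le d:\ U_{(k)}<\underline\epsilon(k)\ \text{or}\ U_{(k^+)}>\overline\epsilon(k)\big\}.\tag{8}$$

*Regular problems give the same supremum.*

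*Proof* See Sect. 5.2. □

Designing a certificate is therefore the same task as designing a confidence band for the first $d$ uniform order statistics. The right-hand side of (8) can be evaluated by classical recursions [18].

For upper certificates, degenerate problems are no worse than regular ones. This requires a separate argument.

**Theorem 3** *Let $N\ge d$ and $\epsilon:\{0,\dots,d\}\to[0,1]$. Over all convex problems in $\mathbb R^d$ that satisfy Assumption 1, degenerate or not,*

$$\sup\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}=\Pr\{\exists k\le d:\ U_{(k^+)}>\epsilon(k)\}.\tag{9}$$

*Regular problems give the same supremum.*

*Proof* See Sect. 5.3. □

Formula (9) contains two earlier bounds for these problems. A constant $\epsilon$ gives the Beta bound of [6], and $\epsilon(d)=1$ gives the bound of [3]. It also shows that a certificate designed for $k\le d-1$ can be completed by $\epsilon(d)=\epsilon(d-1)$ with no loss of confidence.

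**Corollary 1** *Let $N\ge d$ and $0<\epsilon<1$. The following hold for either class of problems in Theorem 3.*

*(i) For every $k<d$,*
$$\sup\mathbb P^N\{s_N^*\le k,\ V(x_N^*)>\epsilon\}=\sup\mathbb P^N\{s_N^*=k,\ V(x_N^*)>\epsilon\}=\sum_{i=0}^k\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

*(ii) If $0\le\epsilon(k)\le\epsilon$ for all $k$ and $\epsilon(j)<\epsilon$ for some $j$, then*
$$\sup\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}>\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

*Proof* See Sect. 5.4. □

Part (i) answers the sharpness question of [3] in the affirmative. Part (ii) answers the question in [7, footnote 5] in the negative: at equal confidence, no wait-and-judge function improves on the Beta bound somewhere without being worse elsewhere.

## 5 Proofs of the results in Sects. 3 and 4

### 5.1 Proof of Theorem 1

#### 5.1.1 Preliminary facts

Fix $n$ scenarios and write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $x_S$ be the solution of the subsample $S$, let $s(S)$ be its complexity, and let $B(S)\subseteq[n]$ index the constraints that $x_S$ violates. Number the distinct points $x_S$ so that $x\prec y$ implies that $x$ has the smaller number. The number of $x_S$ is the *rank* of $S$. Assumption 1 gives:

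- **(S1)** If $S\subseteq T$ and $T\cap B(S)=\emptyset$, then $x_T=x_S$.
- **(S2)** If $S\cap B(T)=\emptyset$ and $x_T\ne x_S$, then $x_S\prec x_T$.

The set $\{y\in\mathcal X:y\prec x_S\}$ is convex, because the cost and tie-break functions are. It misses the intersection of the constraint sets of $S$, all of which contain $x_S$. By Helly's theorem it misses the intersection of at most $d$ of them. Hence $s(S)\le d$.

By (S1), every subset of $S$ with solution $x_S$ contains all the support constraints of $S$. Call $A$ a *basis* if $s(A)=|A|$. Under Assumption 2, almost surely, each $S\subseteq[n]$ therefore contains exactly one basis with solution $x_S$, namely its set of support constraints.

This has two consequences. First, $A$ is the support set of $[n]$ exactly when $A$ is a basis and $B(A)=\emptyset$. Conditioning on the scenarios in $A$ gives (3). Second, distinct bases have distinct solutions, since two bases with a common solution would both be the support set of their union.

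#### 5.1.2 Necessity: (a) implies (b)

We use the skew form of Bollobás's inequality.

**Set-pair theorem** (Frankl [10], Kalai [16]) *Let $(A_i,B_i)$, $i=1,\dots,M$, be pairs of sets with $|A_i|=k$, $|B_i|=b$ and $A_i\cap B_i=\emptyset$. If $A_i\cap B_j\ne\emptyset$ whenever $j<i$, then $M\le\binom{k+b}k$.*

Fix $k$ and $b$, and list by increasing rank the bases $A$ with $|A|\le k$ and $|B(A)|\le b$. If $A'$ comes before $A$, then $A\cap B(A')\ne\emptyset$ by (S2).

For each listed $A$, take a set $Z$ of $k+b-|A|-|B(A)|$ new elements, and replace $A$ in the list by all the pairs
$$\big(A\cup Y,\ B(A)\cup(Z\setminus Y)\big),\qquad Y\subseteq Z,\quad|Y|=k-|A|.$$
Pairs from different bases inherit the required intersection. Pairs from the same basis have it too, because distinct sets $Y,Y'$ of equal size satisfy $Y\cap(Z\setminus Y')\ne\emptyset$. Hence, almost surely,

$$\sum_{A\text{ listed}}\binom{k-|A|+b-|B(A)|}{k-|A|}\le\binom{k+b}k.\tag{10}$$

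Let $v\in[0,1]$, $v'>v$ and $b=\lfloor v'n\rfloor$. Take expectations in (10) and multiply by $k!/n^k$. By symmetry, the sets of size $j$ contribute $\binom nj$ times as much as $A=[j]$.

By the law of large numbers, $|B([j])|/n\to V(x_j^*)$ almost surely. On the event $\{s_j^*=j,\ V(x_j^*)\le v\}$, the set $[j]$ is thus eventually listed, and its summand divided by $n^{k-j}$ tends to $(v'-V(x_j^*))^{k-j}/(k-j)!$. Fatou's lemma yields
$$\sum_{j=0}^k\binom kj\int_{[0,v]}(v'-u)^{k-j}\,\mathrm dF_j(u)\le(v')^k.$$
Letting $v'\downarrow v$ gives $Q_k(v)\ge0$.

By (4), $Q_k(1)=0$ for every $k$. Since $F_{d+1}=0$, recursion (6) gives $\int_0^1Q_d=0$. The function $Q_d$ is nonnegative, right-continuous and zero at $1$, so it vanishes identically. Finally, $F_0$ is the unit mass at $V(x_0^*)$. This proves (b).

#### 5.1.3 Equivalence of (b) and (c)

Given a stopping rule, put $u_0=0$ and
$$D_k=\{(u_1,\dots,u_k):\ u_j<u_{j+1}<\theta_j(u_1,\dots,u_j)\text{ for }0\le j<k\}.$$
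Give $D_k$ the Lebesgue measure multiplied by $k!$, where $D_0$ is a point of mass one. Let $\tilde G_k$ and $\tilde F_k$ be the images of this measure under $u_k$ and $\theta_k$, respectively.

Up to a null set, $K_N=k$ means that some ordered $k$-tuple of the points lies in $D_k$ and the remaining points lie beyond its deadline. There are $k!\binom Nk$ ordered tuples, so

$$\Pr\{K_N=k,\ \tau_N\in E\}=\binom Nk\int_E(1-v)^{N-k}\,\mathrm d\tilde F_k(v).\tag{11}$$

Taking $N=k$ shows that (c) holds for this rule exactly when $\tilde F_k=F_k$ for all $k$.

Since $\theta_k\ge u_k$, the part of $D_k$ on which $u_k\le v<\theta_k$ has mass $\tilde G_k(v)-\tilde F_k(v)$. Therefore

$$\tilde G_0\equiv1,\qquad\tilde G_{k+1}(v)=(k+1)\int_0^v\big(\tilde G_k(t)-\tilde F_k(t)\big)\,\mathrm dt.\tag{12}$$

Suppose (c) holds. Comparing (12) with (6) gives $Q_k=\tilde G_k-\tilde F_k$. This function is nonnegative, vanishes at $1$, and vanishes everywhere for $k=d$. Also, $F_0$ is the unit mass at $\theta_0$. So (b) holds.

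Conversely, suppose (b) holds, and let $\theta_0$ be the point that carries $F_0$. For $1\le k\le d$ put $G_k(v)=k\int_0^vQ_{k-1}$. This function is continuous and nondecreasing, and (6) gives $F_k\le G_k$ and $F_k(1)=G_k(1)$. Define

$$\theta_k(u)=\min\{v\in[u,1]:F_k(v)\ge G_k(u)\}.\tag{13}$$

For each $v$,
$$\{u:\theta_k(u)\le v\}=\{u\le v:G_k(u)\le F_k(v)\}$$
is a closed interval $[0,a]$ with $G_k(a)=F_k(v)$. Thus $\theta_k$ is nondecreasing and lower semicontinuous, and it maps the measure $G_k$ to $F_k$. Since $F_d=G_d$, we have $\theta_d(u)=u$. So (13) defines a simple rule of depth $d$.

For this rule $\tilde F_0=F_0$. If $\tilde F_j=F_j$ for all $j<k$, then (6) and (12) give $\tilde G_k=G_k$, and hence $\tilde F_k=F_k$. This proves (c).

#### 5.1.4 Realization in $d$ variables

It remains to construct, from a simple rule, a regular problem with backbone $\tilde F_0,\dots,\tilde F_d$. We first build a procedure that selects scenarios one at a time, in the manner of the statistically equivalent blocks of Tukey [19] and Fraser [11]. A nonlinear change of coordinates makes this procedure a convex program.

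*The domain.* Put
$$\Psi_j(x)=\sum_{l<j}(x_l+x_l^2),\qquad y_j(x)=x_j-\Psi_j(x),\qquad r_j=3+\sum_{l<j}(r_l+r_l^2),$$
$$\mathcal X=\{x:\ y_j(x)\ge0,\ x_j\le r_j,\ j=1,\dots,d\},\qquad c=(1,\dots,1).$$
The set $\mathcal X$ is compact and convex, and it lies in the box $\prod_j[0,r_j]$. The triangular map $x\mapsto y(x)$ is a smooth bijection of $\mathbb R^d$, and $y(x)\in[0,3]^d$ implies $x\in\mathcal X$.

*The scores.* Let $\delta=(\delta_1,\dots,\delta_d)$ be uniform on $[0,1]^d$, and write $y_{<l}=(y_1,\dots,y_{l-1})$. We construct smooth functions $\phi_l(y_{<l},\delta)\ge0$ with the following property.

- **(P1)** $\phi_l$ depends on $\delta$ only through $\delta_1,\dots,\delta_l$. As a function of $\delta_l\in[0,1]$, it vanishes at $1$ and takes each positive value at most once.

Suppose that $\phi_1,\dots,\phi_j$ have been constructed, where $0\le j<d$. For $y\in(0,\infty)^j$ let
$$v_j(y)=\mathbb P\{\delta:\phi_l(y_{<l},\delta)>y_l\text{ for some }l\le j\},$$
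with $v_0=0$. The same formula will define $v_d$.

By (P1), each equality $\phi_l(y_{<l},\delta)=y_l$ has probability zero. Hence $v_j$ is continuous, by dominated convergence. Also $v_j(y)<1$, since all the scores vanish at $\delta=(1,\dots,1)$. It follows that
$$p_j(y)=\frac{\theta_j(v_j(y))-v_j(y)}{1-v_j(y)}\in[0,1]$$
is lower semicontinuous. Therefore
$$\Omega_j=\{(y,t):\ y\in(0,\infty)^j,\ 0<t<p_j(y)\}$$
is open in $\mathbb R^{j+1}$.

Every open subset of a Euclidean space is the set where some nonnegative $C^\infty$ function is positive. Choose such a function $\zeta_j$ for $\Omega_j$, and such a function $h$ for $(0,\infty)$. For $y\in\mathbb R^j$, define

$$\phi_{j+1}(y,\delta)=\gamma_j\left(\int_{\delta_{j+1}}^1\zeta_j(y,t)\,\mathrm dt\right)\prod_{l\le j}h\big(y_l-\phi_l(y_{<l},\delta)\big).\tag{14}$$

By compactness, we can take $\gamma_j>0$ so small that $x\mapsto\phi_{j+1}(y_{\le j}(x),\delta)$, its gradient and its Hessian have norm at most $1$ on the box, for every $\delta$.

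Property (P1) holds for (14), and so does the following.

- **(P2)** $\phi_{j+1}(y,\delta)>0$ if and only if $y\in(0,\infty)^j$, $\phi_l(y_{<l},\delta)<y_l$ for all $l\le j$, and $\delta_{j+1}<p_j(y)$.

Since $\delta_{j+1}$ is independent of the earlier coordinates, for $y\in(0,\infty)^j$ we obtain

$$\mathbb P\{\phi_{j+1}(y,\delta)>0\}=(1-v_j(y))\,p_j(y)=\theta_j(v_j(y))-v_j(y).\tag{15}$$

*The program and its solution.* Let
$$\mathcal X_\delta=\{x\in\mathcal X:\ x_j\ge\Psi_j(x)+\phi_j(y_{<j}(x),\delta),\ j=1,\dots,d\}.$$
On the box, $\Psi_j$ has partial derivatives at least $1$ and Hessian $2I$ in the variables $x_{<j}$. By the choice of the $\gamma_j$, each right-hand side is therefore convex and nondecreasing in $x_{<j}$. Thus $\mathcal X_\delta$ is convex. It contains the nonempty open set where $1<y_j(x)<3$ for all $j$.

Given a list of scenarios, define recursively

$$y_j^*=\max\Big\{0,\ \max_i\phi_j(y_{<j}^*,\delta^{(i)})\Big\}\in[0,1],\tag{16}$$

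and let $x^*$ be the point with $y(x^*)=y^*$. This point is feasible. By monotonicity and induction on $j$, every feasible $x$ satisfies $x_j\ge x_j^*$ for all $j$. So $x^*$ is the unique minimizer of $c^Tx$.

*Support constraints.* By (P2), the positive entries of $y^*$ form an initial segment $y_1^*,\dots,y_k^*$. Condition on the first $j-1$ coordinates of all the scenarios. This fixes $y_{<j}^*$, and by (P1) the scores in (16) are then independent and have no positive atoms. Hence, almost surely, for each $j\le k$ the maximum in (16) is attained at a single index $i_j$.

By (P2), scenario $i_j$ has score zero at every later stage, so $i_1,\dots,i_k$ are distinct. By (16), a subsample gives $y^*$ exactly when it contains all these indices. Thus Assumption 2 holds and the complexity is $k$.

*Violation.* A new scenario violates one of its first $k$ inequalities with probability $v_k(y_{\le k}^*)$. If $k<d$, it violates inequality $k+1$ on a disjoint event, whose probability is given by (15). The later scores vanish, by (P2). Since $\theta_d(u)=u$, in all cases

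$$V(x^*)=\theta_k\big(v_k(y^*_{\le k})\big).\tag{17}$$

*The backbone.* Take exactly $k$ scenarios. Up to a null set, the event $\{s_k^*=k\}$ splits into $k!$ symmetric parts, according to the permutation $(i_1,\dots,i_k)$.

Define $z_j=\phi_j(z_{<j},\delta^{(j)})$ for $j\le k$. On the part where $i_j=j$ for all $j$, we have $z=y^*_{\le k}$, so all the $z_j$ are positive. Conversely, if all the $z_j$ are positive, (P2) gives
$$\phi_j(z_{<j},\delta^{(i)})<z_j\quad(i>j),\qquad\phi_j(z_{<j},\delta^{(i)})=0\quad(i<j).$$
So that part is exactly the event $\{z_1,\dots,z_k>0\}$.

Put $u_j=v_j(z_{\le j})$. Condition on $\delta^{(1)},\dots,\delta^{(j)}$, with $z_1,\dots,z_j>0$. On the event $z_{j+1}>0$, (P2) gives
$$u_{j+1}=u_j+\mathbb P\{\delta:\phi_{j+1}(z_{\le j},\delta)>z_{j+1}\}.$$
The variable $z_{j+1}$ has the law of $\phi_{j+1}(z_{\le j},\delta)$, which has no positive atoms. By the probability integral transform and (15), the law of $u_{j+1}$ restricted to this event is Lebesgue measure on $(u_j,\theta_j(u_j))$.

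Hence the law of $(u_1,\dots,u_k)$ restricted to $\{z_1,\dots,z_k>0\}$ is Lebesgue measure on $D_k$. Multiplying by $k!$ and using (17), we find that the backbone is $\tilde F_0,\dots,\tilde F_d$. □

### 5.2 Proof of Theorem 2

On $\{K_N=k\}$ we have $U_{(k)}\le\tau_N\le U_{(k^+)}$. Together with (7), this gives "$\le$" in (8).

For the converse, fix $\eta>0$. For $k<d$, let $u$ denote the last point met, with $u=0$ for $k=0$, and put
$$\theta_k(u)=\begin{cases}u,&u<\underline\epsilon(k),\\ \max\big\{u,\min\{\overline\epsilon(k)+\eta,1\}\big\},&\text{otherwise.}\end{cases}$$
If this rule stops with $K_N<d$ and $\tau_N<1$, then $\tau_N$ is outside the certified interval.

Suppose that some $k\le d$ has $U_{(k)}<\underline\epsilon(k)$ or $U_{(k^+)}>\overline\epsilon(k)+\eta$. If the rule reaches count $k$, it stops with that count, outside the interval. If it stops with a smaller count, then $\tau_N\le U_{(k)}<1$ almost surely, so it again stops outside the interval.

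By Theorem 1, the rule is realized by a regular problem. Letting $\eta\downarrow0$ proves "$\ge$". □

### 5.3 Proof of Theorem 3

Theorem 2 gives "$\ge$", with regular problems. For the upper bound, fix $n>N$ scenarios and use the notation of Sect. 5.1.1, without Assumption 2. We use the exterior-algebra method of Kalai [16] and Alon and Kalai [1]. Lemma 2 alone would recover the dimension-free bound of [3], and we claim no novelty for that bound. The dimension enters through Lemmas 1 and 3.

#### 5.3.1 A partition into intervals

Write $[A,J]=\{S:A\subseteq S\subseteq J\}$. The next lemma is akin to Wegner's collapsing of nerves [20] and to the heating procedure of [6].

**Lemma 1** *The subsets of $[n]$ with at least $d$ elements can be partitioned into intervals $[A_r,J_r]$, $r=1,2,\dots$, with $|A_r|=d$, such that:*

*(i) the rank is constant on each interval and nondecreasing in $r$;*

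*(ii) every subset of $J_r$ with at least $d$ elements lies in an interval of index at most $r$.*

*Proof* We first partition all the subsets of $[n]$, requiring only $|A_r|\le d$, with (ii) holding for subsets of every size.

Fix one of the solutions $x$. Let $J$ index the constraints that it satisfies, and let $\mathcal U=\{S\subseteq J:x_S=x\}$. By (S2), the other subsets of $J$ have smaller rank. It is therefore enough to partition $\mathcal U$ into a list of intervals $[A,J']$, with $|A|\le d$, such that no subset of $J'$ lies in a later interval. These lists can then be joined in order of rank.

If $\emptyset\in\mathcal U$, use the single interval $[\emptyset,J]$. Otherwise, form the polytopes
$$C=\operatorname{conv}\{x_S:S\subseteq J,\ S\notin\mathcal U\},\qquad P_i=\operatorname{conv}\{x_S:i\in S\subseteq J\}\quad(i\in J).$$
Every point of $C$ lies in $\mathcal X$ and precedes $x$, and $x\in P_i\subseteq\mathcal X_{\delta^{(i)}}$. Thus, for $S\subseteq J$, the set $C\cap\bigcap_{i\in S}P_i$ is empty exactly when $S\in\mathcal U$.

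For $\lambda>0$, $\eta\in(0,\infty)^J$ and $S\subseteq J$, let
$$w_S(\eta)=\min_{z\in\mathbb R^d}\big\{\operatorname{dist}(z,C)+\lambda\|z\|^2:\ \operatorname{dist}(z,P_i)\le\eta_i,\ i\in S\big\}.$$
The minimizer $z_S$ exists and is unique.

By compactness, there is $\rho>0$, independent of $\lambda$, such that $w_S(\eta)\ge\rho$ for all $S\in\mathcal U$ and $\eta\in(0,\rho)^J$. Fix $\lambda$ with $\lambda\max_{z\in C}\|z\|^2<\rho$. Then $w_S(\eta)<\rho$ for $S\notin\mathcal U$.

The finitely many functions $w_S$ are finite and convex. We can therefore fix $\eta\in(0,\rho)^J$ at which all of them are differentiable. Let $A(S)\subseteq S$ index the nonzero entries of $\nabla w_S(\eta)$.

If $T\subseteq S$ and $z_T=z_S$, the nonnegative function $w_S-w_T$ vanishes at $\eta$. The two gradients then agree, so $A(S)\subseteq T$.

Conversely, form $\eta'$ by increasing the entries of $\eta$ outside $A(S)$ until $z_{A(S)}$ is feasible for $S$. By convexity,
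$$w_{A(S)}(\eta)=w_S(\eta')\ge w_S(\eta)+\nabla w_S(\eta)^T(\eta'-\eta)=w_S(\eta).$$
Hence $z_{A(S)}=z_S$.

The sets with a given minimizer $z$ thus form the interval $[A(J'),J']$, where $J'=\{i\in J:\operatorname{dist}(z,P_i)\le\eta_i\}$. The Helly argument of Sect. 5.1.1 gives $|A(J')|\le d$. The intervals with optimal value at least $\rho$ partition $\mathcal U$. List them by increasing value. A subset of $J'$ outside $[A(J'),J']$ has a strictly smaller value, so this list is as required.

Finally, whenever an interval $[A,J']$ has $|A|<d$ and $A\ne J'$, choose $i\in J'\setminus A$ and replace the interval by $[A,J'\setminus\{i\}]$ followed by $[A\cup\{i\},J']$. This preserves (i) and (ii). When no such step remains, discard the intervals with $|A|<d$, each of which consists of the single set $A$. □

#### 5.3.2 Two lemmas on leading sets

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and let $f_l=(1^{l-1},\dots,n^{l-1})$, $l\in[n]$. Their wedge products $e_S$ and $f_T$, with $|S|=|T|=N$, form two bases of $\bigwedge^N\mathbb R^n$.

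Put $W_m=\operatorname{span}(f_1,\dots,f_m)$. By polynomial interpolation, any $m$ coordinates of a vector in $W_m$ can be prescribed freely, and they determine the vector.

For $0\le k<d$ and $1\le b\le n-N$, define
$$M_{k,b}=\operatorname{span}\{f_T:|T\cap[b+k]|\ge k+1\}=\Big(\bigwedge\nolimits^{k+1}W_{b+k}\Big)\wedge\Big(\bigwedge\nolimits^{N-k-1}\mathbb R^n\Big).$$
For a nonzero $\omega=\sum_S\omega_Se_S$, call $S$ *leading* if it has the largest rank among the sets with $\omega_S\ne0$.

**Lemma 2** *If $S$ is leading for a nonzero $\omega\in M_{k,b}$ and $s(S)=k$, then $|B(S)|<b$.*

*Proof* Suppose not. Choose $A\subseteq S$ with $|A|=k$ and $x_A=x_S$, and choose $B\subseteq B(S)$ with $|B|=b$. Let $L=[n]\setminus(A\cup B)$. Then $\mathbb R^n=W_{b+k}\oplus\mathbb R^L$. Let $q$ be the projection onto the second summand, and define $\pi:\mathbb R^n\to\mathbb R^S$ by
$$\pi(z)_i=z_i\quad(i\in A),\qquad\pi(z)_i=q(z)_i\quad(i\in S\setminus A).$$
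The image $\pi(W_{b+k})$ has dimension at most $k$. Hence the functional $\Pi=\bigwedge^N\pi$ vanishes on $M_{k,b}$.

Let $S'$ have rank at most that of $S$, and suppose that $\Pi(e_{S'})\ne0$. Then $A\subseteq S'$, since otherwise the determinant has a zero row. By (S2), $x_{S'}=x_S$, so $S'\setminus A\subseteq L$. Since $\pi(e_i)=0$ for $i\in L\setminus S$, we must have $S'=S$.

The matrix for $S$ itself is block triangular with identity blocks, so $\Pi(e_S)=\pm1$. Thus $\Pi(\omega)=\pm\omega_S\ne0$, a contradiction. □

**Lemma 3** *If $S$ is leading for a nonzero $\omega\in M_{d-1,b}$, then $|B(S)|<b$, whatever the value of $s(S)$.*

*Proof* Let $c_j$ be the number of intervals in Lemma 1 with $n-|J_r|=j$. We compute $c_j$ as in [9,15]. Counting the subsets of size $m$ gives
$$\binom nm=\sum_{j=0}^{n-d}c_j\binom{n-d-j}{m-d},\qquad m=d,\dots,n.$$
This triangular system has a unique solution. Sorting the subsets by the value $j+d$ of their $d$-th smallest element shows that the solution is $c_j=\binom{j+d-1}{d-1}$.

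Let $\mathcal S$ consist of the $N$-sets that lie in intervals with $n-|J_r|<b$. Then
$$|\mathcal S|=\sum_{j<b}\binom{j+d-1}{d-1}\binom{n-d-j}{N-d}=\dim M_{d-1,b}.$$

Take $T\in\mathcal S$, in the interval of index $r$. The set $A_r\cup([n]\setminus J_r)$ has at most $b+d-1$ elements. For each $a\in A_r$ there is thus a vector $g_a\in W_{b+d-1}$ that vanishes outside $J_r$ and agrees with $e_a$ on $A_r$. Put
$$\xi_T=\Big(\bigwedge_{a\in A_r}g_a\Big)\wedge e_{T\setminus A_r}\in M_{d-1,b}.$$
Only subsets of $J_r$ occur in $\xi_T$. The only one that contains $A_r$ is $T$, and its coefficient is $\pm1$. By Lemma 1(ii), all the others lie in earlier intervals. The vectors $\xi_T$ are therefore independent, and by the dimension count they form a basis of $M_{d-1,b}$.

Expand $\omega$ in this basis, and let $r$ be the largest interval index that appears. Then some set from interval $r$ occurs in $\omega$, and no set from a later interval does. By Lemma 1(i), every leading set has solution $x_{J_r}$. This solution violates at most $n-|J_r|<b$ constraints. □

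#### 5.3.3 Conclusion

If some $\epsilon(k)=0$, the right-hand side of (9) is $1$ and there is nothing to prove. Otherwise, let $\mathcal K=\{k:\epsilon(k)<1\}$ and put $b_k=\lceil\epsilon(k)n\rceil$ for $k\in\mathcal K$. For large $n$ we have $1\le b_k\le n-N$.

Call an $N$-set $S$ *bad* if $s(S)\in\mathcal K$ and $|B(S)|\ge b_{s(S)}$. Let
$$M=\bigcap_{k\in\mathcal K}M_{k^+-1,\,b_k}.$$
No bad set is leading for a nonzero element of $M$. This follows from Lemma 2 when $s(S)<d$, and from Lemma 3 when $s(S)=d$. Hence the span of the bad $e_S$ meets $M$ only in $0$, and the number of bad sets is at most the codimension of $M$.

Each space in the intersection is spanned by a subset of the basis $\{f_T\}$. Write $T_{(j)}$ for the $j$-th smallest element of $T$. The codimension of $M$ is then the number of $N$-sets $T$ such that

$$T_{(k^+)}\ge b_k+k^+\quad\text{for some }k\in\mathcal K.\tag{18}$$

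Now let the $n$ scenarios be i.i.d. By symmetry, the probability that $[N]$ is bad is at most the probability of (18) for a uniformly random $N$-set $T$. As $n\to\infty$, the latter tends to the right-hand side of (9).

Almost surely on $\{V(x_N^*)>\epsilon(s_N^*)\}$, the set $[N]$ is bad for all large $n$, by the law of large numbers. Fatou's lemma completes the proof. □

### 5.4 Proof of Corollary 1

For (i), set $\epsilon(j)=\epsilon$ for $j\le k$, or only for $j=k$, and set $\epsilon(j)=1$ elsewhere. In both cases the right-hand side of (9) is $\Pr\{U_{(k+1)}>\epsilon\}$, which is the stated sum.

For (ii), the event on the right of (9) contains $\{U_{(d)}>\epsilon\}$, whose probability is the stated sum. It also contains the disjoint event that all $N$ points lie in $(\epsilon(j),\epsilon)$, which has positive probability. □

## 6 Problems over generic sets

As in [7, Sect. 6], we now let $\mathcal X$ and $\mathcal X_\delta$ be arbitrary sets, and we let the cost and the tie-break functions be arbitrary real functions. The backbone (2) becomes an infinite sequence. A stopping rule of *unlimited depth* has deadlines $\theta_k$ for all $k\ge0$, with no forced stop.

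**Theorem 4** *For finite measures $F_0,F_1,\dots$ on $[0,1]$, the following are equivalent.*

*(a) They form the backbone of a problem over a generic set that satisfies Assumptions 1 and 2.*

*(b) $F_0$ is a unit point mass, and $Q_k\ge0$ and $Q_k(1)=0$ for all $k$.*

*(c) Some stopping rule of unlimited depth has, for every $N$, the law given by the right-hand side of (3).*

*When these hold, the problem can be chosen convex, with a linear cost on a compact subset of $\ell^2$. If also $F_{d+1}=0$ for some $d\ge1$, it can be chosen regular in $\mathbb R^d$.*

*Proof* See Sect. 7.1. □

In particular, a non-convex problem that satisfies Assumptions 1 and 2 and has complexity at most $d$ has the same laws of risk and complexity as a convex problem in $d$ variables.

Let $H_N$ be the empirical distribution function of the $N$ uniform points.

**Corollary 2** *Consider problems over generic sets that satisfy Assumptions 1 and 2.*

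*(i) For $N\ge1$ and $\eta>0$,*
$$\sup\mathbb P^N\{|V(x_N^*)-s_N^*/N|>\eta\}=\Pr\Big\{\sup_{t\in[0,1]}|H_N(t)-t|>\eta\Big\}\le2e^{-2N\eta^2}.$$

*(ii) If $s_N^*/N\to p\in(0,1)$ in probability, where the problem may change with $N$, then $\sqrt N\,(s_N^*/N-V(x_N^*))$ converges in law to a centered normal variable with variance $p(1-p)$.*

*Proof* See Sect. 7.2. □

**Example 1** (*Convex hull*) Let $\mathbb P$ be an atomless law on $\mathbb R^m$. The convex hull of the sample is the unique minimizer of $C\mapsto\int e^{-\operatorname{dist}(z,C)}\mathrm dz$ among the polytopes that contain the sample, where the empty set has cost $0$. The points are almost surely distinct, so the support constraints are the vertices and Assumption 2 holds.

By Theorem 4, the number of vertices and the mass outside the hull have the joint law of the count and the position of a stopping rule. For instance, $Q_k\ge0$ implies that $k$ random points are in convex position and leave out a mass of at most $v$ with probability at most $v^k$.

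## 7 Proofs of the results in Sect. 6

### 7.1 Proof of Theorem 4

Sections 5.1.1 and 5.1.2 use convexity only to obtain $s(S)\le d$, which serves only to prove $Q_d\equiv0$. So they also prove that (a) implies (b) here. Section 5.1.3, with the statements about $k=d$ omitted, proves that (b) and (c) are equivalent, and it supplies a simple rule.

To realize this rule, carry out the induction of Sect. 5.1.4 for all $j$, with $\delta$ uniform on $[0,1]^{\mathbb N}$ and $x\in\prod_{j\ge1}[0,r_j]$. Each stage involves finitely many coordinates, and (16) again gives the componentwise least feasible point. A scenario selected at one stage has score zero at all later stages, so at most $N$ entries of $y^*$ are positive. The computations of the support constraints, the violation and the backbone are unchanged.

In the coordinates $x_j'=2^{-j}x_j/r_j$, the domain is a compact convex subset of $\ell^2$. The least feasible point is the unique minimizer of $\sum_j2^{-j}x_j'$.

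Finally, if $F_{d+1}=0$, then $Q_d\equiv0$, as at the end of Sect. 5.1.2. By (6) and $Q_k\ge0$, all later $F_k$ and $Q_k$ vanish. Theorem 1 then gives a regular problem in $\mathbb R^d$. □

### 7.2 Proof of Corollary 2

The argument of Sect. 5.2 applies to rules of unlimited depth, with $k$ ranging over $0,\dots,N$ and $k^+=k+1$. Take the certified intervals $[k/N-\eta,\,k/N+\eta]$. The event on the right of (8) then becomes $\{\sup_t|H_N(t)-t|>\eta\}$. The inequality in (i) is the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [17].

For (ii), put $\alpha_N(t)=\sqrt N(H_N(t)-t)$. For $k<N$, the point $U_{(k+1)}$ coincides with the deadline $\theta_k$ with probability zero. Hence $K_N=NH_N(\tau_N)$ almost surely, and the variable in (ii) has the law of $\alpha_N(\tau_N)$.

By (i), $\tau_N\to p$ in probability. By Donsker's theorem, $\alpha_N$ converges in law to a Brownian bridge, which has continuous paths. So $\alpha_N(\tau_N)$ converges in law to the value of the bridge at $p$. □

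## 8 Overview and final comments

For non-degenerate problems, Theorems 1 and 4 describe every law of risk and complexity that can occur. Any distribution-free claim about these laws can be tested on stopping rules in $[0,1]$, and a rule that refutes the claim can be turned into a convex counterexample of the same depth.

The description also explains the distinction drawn in [7] between simple questions and simple answers. When $k$ variables are available and all are used, the scan ends at the $k$-th point. When $k$ support constraints are merely observed, the scan may have gone on to any position before the next point.

The results have the following limits.

- Equation (7) is an equality of laws at each sample size. It does not describe the joint evolution of the solutions as scenarios are added.
- The certificates are not conditional on the observed complexity.
- For degenerate convex problems we determine the worst case of every upper certificate, but we do not classify the laws. The Turán densities found in [3] suggest that such a classification would be of a different nature.
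- The realization uses nonlinear constraints. We do not determine which laws occur in dimension $d$ when each scenario is a single linear inequality.
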